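\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fN}{\mathfrak N}
\newcommand{\loc}{\mathrm{loc}}

\title{What Prevents Discovery near a Hyperbolic Attractor?\\ Only Meromorphic Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

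\begin{document}
\maketitle

\begin{abstract}
A trajectory discovers an analytic system if no other analytic vector field generates it. Shumaylov et al.\ showed that almost every trajectory approaching a chaotic attractor in $\R^d$ does so when the attractor has Hausdorff dimension above $d-2$. For hyperbolic attractors we replace this sufficient condition by a necessary and sufficient one, with no restriction on dimension. \emph{Either almost every trajectory in the basin discovers the system, or the basin carries a non-constant meromorphic first integral and no finite set of trajectories discovers the system there.} We prove a corresponding dichotomy for every ergodic hyperbolic SRB measure of compact support, which covers non-uniformly hyperbolic and Lorenz-like attractors. In particular, discovery can fail only if the negative Lyapunov exponents are rationally dependent. A planar example shows that hyperbolicity cannot be omitted.
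\end{abstract}

\section{Introduction}
A method that infers a differential equation from an observed trajectory can succeed only if the trajectory determines the equation. Shumaylov, Zaika, Scholl, Kutyniok, Horesh and Sch\"onlieb \cite{S} call this property \emph{discoverability}. Their main geometric result \cite[Proposition 4.2]{S} concerns analytic systems on $\R^d$ with a chaotic attractor $\Lambda$. If $\dim_H\Lambda>d-2$, then almost every trajectory approaching $\Lambda$ discovers the system. In the other direction, a non-constant analytic first integral prevents discovery \cite[Corollary 4.6]{S}.

These two statements leave a wide gap. A dissipative system with many variables often has an attractor of dimension far below $d-2$. It then escapes the first statement, and it also escapes the second, because a continuous first integral is constant on the basin of a transitive attractor. Both outcomes occur in this gap (Example~\ref{ex:lorenz}).

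In this article we close the gap for hyperbolic dynamics. The only obstruction to discovery is a conserved \emph{quotient} of analytic functions, whose numerator and denominator both vanish on the attractor. Such a quotient is indeterminate on a set of codimension at least two, which explains the threshold $d-2$. It also forces a resonance between contraction rates, which gives criteria for discovery in every dimension. Hyperbolicity is not assumed in \cite[Proposition 4.2]{S}, but the exact characterization is false without it (Example~\ref{ex:suzuki}).

\subsection{Historical Context}
Darboux observed that a planar polynomial system with enough invariant algebraic curves has a first integral. In its modern form, the principle says that a polynomial vector field either has a rational first integral or has trajectories satisfying no polynomial equation \cite{GM,Bo}. The proofs use the fact that polynomials of bounded degree form a finite-dimensional space. Analytic functions have no degree, and Suzuki \cite{Su} found that the analytic version of the principle already fails in the plane.

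A second tradition, going back to Poincar\'e and Moser \cite{Mo}, uses homoclinic orbits to exclude analytic first integrals. We use them to construct meromorphic ones. Homoclinic returns force the invariant analytic sets through the attractor to be products in one common coordinate system. Contraction in the transverse variables then supplies the finite-dimensional spaces that Darboux's argument needs.

\section{Minimal Mathematical Background}
Let $F$ be a real analytic vector field on a connected open set $X\subset\R^d$, with flow $\phi^t$. We write $\cL h=\nabla h\cdot F$, $\gamma(x)$ for the forward trajectory of $x$, and $\omega(x)$ for its limit set. The trajectory \emph{approaches} a compact invariant set $\Lambda$ if $\Lambda\subset\omega(x)$. A set is \emph{thin} if it lies in a countable union of analytic submanifolds of positive codimension. Thin sets are Lebesgue null and meagre.

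\begin{definition}[Hyperbolicity]
A \emph{hyperbolic attractor} is a compact, transitive, uniformly hyperbolic attracting set. Linearly stable equilibria and limit cycles are included. A \emph{hyperbolic SRB measure} is an ergodic invariant probability measure of compact support, not carried by an equilibrium, that has exactly one zero Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.
\end{definition}

The proofs use only a topological consequence of these notions. For a hyperbolic periodic orbit $O$, let $\cH(O)\supset O$ be the set of transverse intersections of $W^u(O)$ and $W^s(O)$. For $p\in O$, let $W^u_\loc(p)$ and $W^s_\loc(p)$ be the local invariant manifolds of the Poincar\'e map of a section through $p$.

\begin{definition}[Thick Homoclinic Class]
The orbit $O$ \emph{generates} a compact set $\Lambda$ if $\overline{\cH(O)}=\Lambda$ and no non-zero analytic germ on $W^u_\loc(p)$ at $p$ vanishes on $\cH(O)$. The set $\Lambda$ is a \emph{thick homoclinic class} if its generating orbits are dense in it. A \emph{$\Lambda$-domain} is a connected open subset of $X$ that contains a non-empty, relatively open, invariant subset of $\Lambda$.
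\end{definition}

The set $X$ is itself a $\Lambda$-domain. Supports of hyperbolic SRB measures are thick homoclinic classes, and so are all compact non-trivial homoclinic classes with one unstable multiplier (Lemma~\ref{lem:thick}).

\section{Discoverability}
\begin{definition}[Discovery]
Let $V\subset X$ be connected and open. A family of trajectories in $V$ \emph{discovers $F$ on $V$} if $F$ is the only analytic vector field on $V$ of which they are solutions.
\end{definition}

Equivalently, no non-zero $h\in C^\omega(V)$ vanishes on these trajectories \cite{Sch,S}. Discovery on $V$ implies discovery on $X$.

A meromorphic function on $V$ is locally a quotient of analytic functions. By Cartan's Theorem A \cite{Ca} it is a global quotient $R=P/Q$. It is a \emph{first integral} if $Q\,\cL P=P\,\cL Q$.

\begin{lemma}\label{lem:easy}
If $F$ has a non-constant meromorphic first integral on $V$, then no finite family of trajectories discovers $F$ on $V$.
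\end{lemma}
\begin{proof}
Along a trajectory, $P$ and $Q$ are analytic functions of time with zero Wronskian. So some non-trivial combination $\alpha P+\beta Q$ vanishes on it. This combination is not identically zero, because $R$ is not constant. Multiply these combinations over the family.
\end{proof}

\section{Main Results}
Our first theorem is the converse of Lemma~\ref{lem:easy}, together with a zero--one law.

\begin{theorem}\label{thm:uniform}
Let $\Lambda$ be a hyperbolic attractor of $F$ with basin $\cB$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some finite family of trajectories discovers $F$ on $\cB$.
\item[(ii)] For Lebesgue almost every $x\in\cB$, the single trajectory $\gamma(x)$ discovers $F$ on $\cB$.
\item[(iii)] Every meromorphic first integral of $F$ on $\cB$ is constant.
\end{enumerate}
\end{theorem}

It is deduced from the following result, which needs no uniformity and allows equilibria in $\Lambda$.

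\begin{theorem}\label{thm:main}
Let $\Lambda$ be a thick homoclinic class of $F$. At least one of the following holds.
\begin{enumerate}
\item[(a)] For every $\Lambda$-domain $V$ there is a thin set such that each trajectory in $V$ that starts outside it and approaches $\Lambda$ discovers $F$ on $V$.
\item[(b)] $F$ has a non-constant meromorphic first integral on some $\Lambda$-domain.
\end{enumerate}
If $\Lambda$ is the support of a hyperbolic SRB measure, exactly one of them holds.
\end{theorem}

In the SRB case the trajectories approaching $\Lambda$ fill a set of positive volume, so (a) implies that $F$ is discoverable on $X$ from a single trajectory. The next statement recovers the dimension criterion of \cite{S} for hyperbolic attractors and adds two criteria that do not involve dimension. Multipliers and exponents are listed with multiplicity.

\begin{corollary}\label{cor}
\begin{enumerate}
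\item[(1)] A hyperbolic attractor $\Lambda$ satisfies (i)--(iii) if $\dim_H\Lambda>d-2$. It also does so if one periodic orbit in $\Lambda$ has multiplicatively independent stable multipliers.
\item[(2)] The support of a hyperbolic SRB measure satisfies (a) if all its non-empty relatively open subsets have Hausdorff dimension above $d-2$. It also does so if the negative Lyapunov exponents are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{corollary}

The theorems are proved in Appendices~\ref{app:ideals} and~\ref{app:main}, and the corollary in Appendix~\ref{app:cons}.

\begin{example}\label{ex:lorenz}
The classical Lorenz attractor supports a hyperbolic SRB measure \cite{Tu,APPV}, with one negative exponent $\chi$. Append to the Lorenz system the equations $\dot w_i=-c_iw_i$, where $1\le i\le m$, $m\ge2$ and $c_i>0$. The attractor now has dimension at most $3\le d-2$, and every analytic first integral is constant. If $\chi,c_1,\dots,c_m$ are rationally independent, almost every approaching trajectory discovers the system. If $c_1=c_2$, then $w_1/w_2$ is conserved and no finite family of trajectories does.
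\end{example}

\begin{example}\label{ex:suzuki}
This real variant of Suzuki's example \cite{Su} shows that Theorem~\ref{thm:uniform} needs hyperbolicity. With $\zeta=x+iy=re^{i\theta}$, consider
\[
\dot\zeta=-\zeta\,(x^2+y^2+3x^2y+ix^3)\qquad\text{on } X=\{r<1/4\}.
\]
The origin attracts all of $X$, and $H=\theta-r\cos^3\theta$ is conserved. Solving $H=c$ for $\theta$ gives a closed embedded analytic curve $r\mapsto re^{i\theta_c(r)}$, $|r|<1/4$. Every trajectory lies on such a curve, and hence in the zero set of a non-zero analytic function \cite{Ca}. So (i) fails.

Suppose that $R$ is a non-constant meromorphic first integral. In the coordinates $(r,H)$ it depends only on $H$. Letting $r\to0$ shows that it is a rational function of
\[
e^{2iH}=\frac{x+iy}{x-iy}\exp\Big(\frac{-2ix^3}{x^2+y^2}\Big).
\]
Then $e^{2iH}$ is algebraic over the meromorphic germs at the origin. This contradicts its essential singularity along the complex lines $x=\pm iy$. So (iii) holds.
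\end{example}

\section{Discussion}
Near a hyperbolic attractor, one randomly chosen trajectory determines the equation whenever any finite set of trajectories does. The size of the attractor does not decide the matter. A trajectory continues to carry information about the transverse directions as it converges, unless its rates of convergence are resonant.

\paragraph{Limitations.} For a non-uniformly hyperbolic set, the first integral is constructed near an open dense invariant part of $\Lambda$. We do not claim that it extends to the rest of $\Lambda$, so in case (b) discovery on the larger set $X$ remains possible. All results concern exact data and give no rate of recovery under noise.

\appendix
\section{Related Works}
\paragraph{Identifiability.} The reduction to sets of uniqueness is due to Scholl et al.\ \cite{Sch}. The closest work is \cite{S}, which also studies the invariant ideal of a trajectory. Its cofactor criterion \cite[Theorem 4.5]{S} is exact for one prescribed trajectory, but it does not relate different trajectories to each other. Boull\'e et al.\ \cite{BHOT} prove a zero--one law for models spanned by a finite dictionary, and Gallo et al.\ \cite{GAL} study the moment matrices of such dictionaries. Theorem~\ref{thm:uniform} gives a zero--one law for the space of all analytic vector fields. Passing from finite dictionaries to this space is not a matter of taking a countable union of null sets, since the space has uncountable dimension.

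\paragraph{First integrals.} The algebraic models for our dichotomy are \cite{GM,Bo,AC}. The determinant in Lemma~\ref{lem:group} is a discrete form of the extactic determinant used by Pereira \cite{Pe}.

\paragraph{Convergence of formal objects.} Appendix~\ref{app:ideals} uses the standard bases and weighted norms of Hironaka and Grauert \cite{Gr}. Extension to a larger domain as a source of finiteness is Andreotti's idea of pseudoconcavity \cite{An}. The use of Lelong numbers in Lemma~\ref{lem:schwarz} follows Bombieri \cite{Bom}. A related regularity phenomenon is de la Llave's analytic Liv\v sic theorem for Anosov flows \cite{dlL}.

\section{Mathematical Background}
\subsection{Hyperbolic Dynamics}
Invariant manifolds include the flow direction unless they are called strong or are taken in a section. We use the following known facts.
\begin{enumerate}
\item[(H1)] Let $\Lambda$ be a hyperbolic attractor other than an equilibrium \cite{BR,FH}. It is the support of a hyperbolic SRB measure. We have $\omega(x)=\Lambda$ for almost every $x$ in the basin, and for almost every $x$ in each strong unstable manifold. For each periodic orbit $O\subset\Lambda$, $W^u(O)$ is dense in $\Lambda$ and $W^s(O)$ is dense in the basin. Local strong unstable manifolds lie in $\Lambda$ and vary H\"older continuously. By the Hadamard--Perron theorem for the complexified flow, they extend to holomorphic discs of uniform size that contract uniformly in backward time.
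\item[(H2)] A hyperbolic SRB measure $\mu$ is \emph{related} to some hyperbolic periodic orbit $O$. This means that for $\mu$-almost every $x$, $W^u(x)$ has a transverse intersection with $W^s(O)$, and $W^s(x)$ has one with $W^u(O)$. This is Katok's theorem \cite{Ka} for flows with equilibria \cite[Theorem 2.23]{CWYZ}. For every related $O$ and almost every $x$, the inclination lemma shows that the local stable and unstable manifolds of $x$ are $C^1$ limits of discs in $W^s(O)$ and $W^u(O)$. See \cite[\S10]{BCL}, \cite[\S10]{LMN} and \cite[\S5.4]{LL} for this relation.
\item[(H3)] For such a measure, $W^u(x)\subset\operatorname{supp}\mu$ for almost every $x$ \cite{LY}, and stable holonomy is absolutely continuous \cite{PS}. Hence the local stable manifolds of any set of full measure fill a set of positive volume. They also cross transversally, in a set of positive leaf volume, every disc that is $C^1$ close enough to a typical local unstable manifold.
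\end{enumerate}

\begin{lemma}\label{lem:thick}
The support of a hyperbolic SRB measure is a thick homoclinic class. So is every compact set $\overline{\cH(O)}\neq O$ for which $O$ has one unstable multiplier.
\end{lemma}
\begin{proof}
Let $\Lambda=\operatorname{supp}\mu$. To apply (H2), cut $F$ off outside a neighbourhood of $\Lambda$ and regard it as a smooth field on a sphere. This is harmless, since all the orbits obtained below lie in $\Lambda$.

Let $O$ be related to $\mu$. The two invariant manifolds of a typical point $x$ are transverse at $x$, so (H2) gives $\Lambda\subset\overline{\cH(O)}$. Also $W^u(x)\subset\Lambda$ accumulates on $W^u(O)$, so $\cH(O)\subset W^u(O)\subset\Lambda$. By (H2) and (H3), some disc in $W^u(O)$ crosses typical stable manifolds in a set of positive volume. By (H2), each crossing is a limit within that disc of points of $\cH(O)$. Flowing backwards, we see that the closure of $\cH(O)\cap W^u_\loc(p)$ has positive volume in every neighbourhood of $p$. Thus $O$ generates $\Lambda$.

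By the Birkhoff--Smale theorem, the periodic orbits homoclinically related to $O$ are dense in $\overline{\cH(O)}$. By the inclination lemma they have the same class and are related to $\mu$. This proves the first claim. In the second claim these orbits are generating because their homoclinic points accumulate at $p$ along the curve $W^u_\loc(p)$.
\end{proof}

\subsection{Analytic Geometry}
We use coherence, the Artin--Rees lemma and Krull's intersection theorem freely, as well as two theorems from several complex variables.
\begin{enumerate}
\item[(A1)] For a plurisubharmonic function $\psi\not\equiv-\infty$ on a ball and $c>0$, the points with Lelong number at least $c$ form a proper analytic subset \cite{Siu}.
\item[(A2)] The domain of existence of a meromorphic function is a pseudoconvex Riemann domain (Levi; see \cite{JP}). In particular, minus the logarithm of its boundary distance in the directions of a fixed complex subspace is plurisubharmonic.
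\end{enumerate}

\begin{lemma}\label{lem:stable}
An ideal of $\R\{x_1,\dots,x_m\}$ that is stable under $\partial_{x_1}$ is generated by the restrictions of its elements to $\{x_1=0\}$.
\end{lemma}
\begin{proof}
A column $\mathbf h$ of generators solves a linear system $\partial_{x_1}\mathbf h=A\mathbf h$. So it equals an invertible analytic matrix times $\mathbf h|_{x_1=0}$.
\end{proof}

Write $\|w\|_Z=\sup_Z|w|$. Let $B_\rho$ be the closed ball of radius $\rho$ in $\C^m$, and $S_\epsilon$ the closed $\epsilon$-neighbourhood of a set $S$.

\begin{lemma}\label{lem:schwarz}
Suppose that $a_1,a_2,\ldots\in B_\rho$ lie in no proper analytic subset of the interior of $B_{2\rho}$. For every $W>0$ there is a finite set $S$ of these points such that, for all small $\epsilon$ and all $w$ holomorphic near $B_{2\rho}$,
\[
\|w\|_{B_{3\rho/2}}\le\|w\|_{B_{2\rho}}^{1-\eta}\,\|w\|_{S_\epsilon}^{\eta},\qquad \eta=\frac{W}{\log(1/\epsilon)}.
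\]
\end{lemma}
\begin{proof}
Otherwise the inequality fails for $S=\{a_1,\dots,a_j\}$, some $\epsilon_j\to0$, and some non-constant $w_j$ with $\|w_j\|_{B_{2\rho}}=1$. Let $\psi_j\le0$ be the positive multiple of $\log|w_j|$ whose maximum on $B_{3\rho/2}$ is $-1$. Failure means that $\psi_j<W^{-1}\log\epsilon_j$ on $S_{\epsilon_j}$. A subsequence converges in $L^1_\loc$ to a plurisubharmonic $\psi\not\equiv-\infty$. For $i\le j$, the three circles theorem gives
\[
\psi_j(u)\le\frac{\log\epsilon_j}{W}\cdot\frac{\log(|u-a_i|/\rho)}{\log(\epsilon_j/\rho)},\qquad \epsilon_j\le|u-a_i|<\rho.
\]
Hence $\psi\le W^{-1}\log(|u-a_i|/\rho)$ near $a_i$. So $\psi$ has Lelong number at least $1/W$ at every $a_i$, contrary to (A1).
\end{proof}

\section{Invariant Ideals}\label{app:ideals}
Fix a thick homoclinic class $\Lambda$, a $\Lambda$-domain $V$, and a non-empty, relatively open, invariant set $\Lambda^\circ\subset\Lambda\cap V$.

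\subsection{The Smallest Analytic Manifold}
Consider pairs $(\Sigma,Y)$ of the following kind. The section $\Sigma\subset V$ is an open piece of a hyperplane transverse to $F$, with $\emptyset\ne\Lambda\cap\Sigma\subset\Lambda^\circ$. The set $Y$ is a connected closed analytic submanifold of $\Sigma$ containing $\Lambda\cap\Sigma$. Fix a pair with $k=\dim Y$ minimal, and put $n=d-1-k$. After shrinking $\Sigma$, we have coordinates $(y,z)\in\R^k\times\R^n$ with $Y=\{z=0\}$.

A \emph{return} is the germ $g:(\Sigma,q)\to(\Sigma,q')$ of the flow holonomy along a forward or backward orbit segment in $\Lambda$. A \emph{generating point} is a point of $\Sigma$ on a generating orbit.

\begin{lemma}\label{lem:dense}
An analytic germ on $Y$ at a point of $\Lambda$ that vanishes on $\Lambda$ is zero. Returns preserve $Y$. Every proper analytic subset of $Y$ misses some generating point. Every generating point $p$ satisfies $W^u_\loc(p)\subset Y$.
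\end{lemma}
\begin{proof}
If the germ is not zero, take a partial derivative of lowest order that is non-zero at some nearby $q\in\Lambda$. A derivative of order one less then vanishes on $\Lambda$ and has non-zero gradient at $q$. Its zero set contradicts the minimality of $k$. The second claim follows by applying the first to $z\circ g|_Y$. The third follows from the first and the density of generating orbits. The last holds because $z$ vanishes on $\cH(O)\cap W^u_\loc(p)$.
\end{proof}

Assume $n\ge1$ for the rest of this appendix. Let $\cO$ and $\Theta$ be the sheaves of analytic functions and vector fields on $\Sigma$, and let $I$ be the ideal of $Y$. For $q\in Y$, let $\cA_q$ be the localization of $\cO_q$ at the prime $I_q$. Let $\cJ$ be the set of all coherent ideals $J\subset I$ that have non-zero stalks and are preserved by every return. This set may be uncountable, and our aim is to trivialize all its members at once.

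\begin{proposition}\label{prop:product}
There are a generating point $p$ and analytic coordinates $(y,z)$ on a box $U\subset\Sigma$ centred at $p$, with $Y\cap U=\{z=0\}$, that have the following property. For every $J\in\cJ$ there is a non-zero ideal $J^0\subset\R\{z\}$ such that
\[
J_q\cA_q\cap\cO_q=J^0\cO_q\qquad\text{for all }q\in Y\cap U.
\]
\end{proposition}

This is trivial for $k=0$, so assume $k\ge1$. We construct formal vector fields that span $TY$ and preserve every $J$, and then prove that they converge.

\subsection{Formal Vector Fields}
For a finite set $\cS\subset\cJ$ containing $I$, let $\cD_\cS$ be the sheaf of vector fields $\xi$ with $\xi J\subset J$ for all $J\in\cS$. It is coherent, being the kernel of $\Theta\to\bigoplus_{J\in\cS}\mathcal Hom(J,\cO/J)$. It is preserved by returns, and its sections are tangent to $Y$.

\begin{lemma}\label{lem:span}
The values of $\cD_\cS$ span $TY$ outside a proper analytic subset of $Y$.
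\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dense} there is a generating point $p$ near which these values form a subbundle $E\subset TY$ of the generic rank. If $\xi\in\cD_{\cS,p}$ vanishes at $p$, then $D\xi(p)T_pY\subset E_p$. So it suffices to find such a $\xi$ with invertible linear part. We may use complex coefficients.

Let $f$ be the Poincar\'e map at $p$ and $\fm$ the maximal ideal. The automorphism $f^*$ of the finite-dimensional algebra $\C\otimes\cO_p/\fm^N$ preserves the image of each $J$. So does the Zariski closure of the group it generates. This closure is commutative and has finitely many components. Hence some power of $f^*$ is the exponential of a derivation preserving these images. By hyperbolicity, the derivation is invertible on $\fm/\fm^2$.

Lift it to a polynomial field $\xi$. Then $\xi(p)=0$, $D\xi(p)$ is invertible, and $\xi J\subset J+\fm^N$. Consider the $\cO_p$-linear map that sends a field to its values on fixed generators of each $J\in\cS$, taken modulo $J$. For large $N$, the Artin--Rees lemma shows that $\xi$ has the same image as some $\xi'\in\fm^2\Theta_p$. The field $\xi-\xi'$ is as required.
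\end{proof}

Let $\mathcal K_q$ be the field of meromorphic germs on $Y$ at $q$, so that $\cA_q/I^N\cA_q=\mathcal K_q[z]/(z)^N$. The \emph{monomials} are the fields $m=z^\alpha\partial_j$, where $\partial_j$ runs over all $d-1$ coordinate fields, and $\deg m=|\alpha|$. Let $M^\cS_{N,q}$ be the $\mathcal K_q$-span of $\cD_{\cS,q}$ truncated to degrees below $N$. By coherence and connectedness, its dimension does not depend on $q\in Y$.

These spaces decrease as $\cS$ grows, so for each $N$ there is a smallest one, $M_{N,q}$. A single $\cS$ attains the minimum for both $N$ and $N+1$, so $M_{N+1,q}$ projects onto $M_{N,q}$. The inverse limit $M_q$ is a $\mathcal K_q[[z]]$-module of formal vector fields. Returns act on formal fields by Taylor substitution, and $g^*M_{g(q)}=M_q$.

Order the monomials by degree and then lexicographically in $(\alpha,j)$. The \emph{leading} monomial of a formal field is the smallest one that occurs in it. Let $\fN$ be the set of leading monomials of $M_q$. It is stable under multiplication by each $z_l$. By Dickson's lemma it consists of the multiples of finitely many minimal elements $m_1,\dots,m_r$. Put $e_i=\deg m_i$. The reduced row echelon bases of the spaces $M_{N,q}$ give unique elements
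\[
G_i=m_i+\sum_{m>m_i,\ m\notin\fN}c_{i,m}(y)\,m=\sum_{\nu\ge0}G_{i,\nu}\ \in M_q,
\]
where $G_{i,\nu}$ is homogeneous of degree $e_i+\nu$. Echelon bases are unique, so $\fN$ is independent of $q$ and each $c_{i,m}$ is meromorphic on all of $Y$.

By Lemma~\ref{lem:span}, $M_{1,q}$ is spanned by $\partial_{y_1},\dots,\partial_{y_k}$. Therefore $k$ of the $G_i$ have the form
\begin{equation}\label{eq:xi}
\xi_j=\partial_{y_j}+\sum_l\xi_{jl}(y,z)\,\partial_{z_l},\qquad \xi_{jl}(y,0)=0.
\end{equation}

Now fix a generating point $p$, on the orbit $O$, at which the finitely many coefficients of the $G_{i,0}$ are analytic. Let $f$ be its Poincar\'e map. Let $\Omega$ be a ball about $p$ in the complexification of $Y$ on which these coefficients are holomorphic and bounded.

\paragraph{Transport by a return.} Let $g$ be a return from $q\in\Omega$ to $q'\in\Omega$. We express the $G_i$ at $q$ in terms of the $G_l$ at $q'$. The lowest homogeneous part of $g_*G_i\in M_{q'}$ depends only on $G_{i,0}$ and on $Dg$ along $Y$. Divide it by the $G_{l,0}$, whose leading coefficients are $1$. The remainder has no monomial in $\fN$, so it is zero. Pulling back by $g$, we obtain homogeneous polynomials $B_{il}$ in $z$, of degree $e_i-e_l$, such that
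\[
\widetilde G_i=\sum_lB_{il}\,g^*G_l\ \in M_q
\]
has lowest homogeneous part $G_{i,0}$. The coefficients of $B_{il}$ are holomorphic wherever $g$ continues as a local biholomorphism with $y,g(y)\in\Omega$.

For each $m\in\fN$ fix a factorization $m=z^\beta m_l$. Define a $\mathcal K_q$-linear operator by $\mathsf Tm=z^\beta(m_l-\widetilde G_l)$ for $m\in\fN$, and $\mathsf Tm=0$ otherwise. Let $\Pi$ delete the monomials in $\fN$. Every formal field $\xi$ satisfies $\xi\equiv\Pi\xi+\mathsf T\xi$ modulo $M_q$. Since $\mathsf T$ strictly increases monomials, the series $\sum_j\mathsf T^j$ is finite in each degree. The uniqueness of $G_i$ therefore gives
\begin{equation}\label{eq:transport}
G_i=G_{i,0}+\Pi\sum_{j\ge0}\mathsf T^j(\widetilde G_i-G_{i,0}).
\end{equation}
Call the coefficients of the $G_{i,\nu}$ with $\nu\le N$ the \emph{coefficients up to order $N$}. Formula \eqref{eq:transport} expresses those at $y$ as polynomials, with holomorphic coefficients, in finitely many derivatives of those at $g(y)$. We will use this as follows.
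\begin{quote}
(T) If the coefficients up to order $N$ continue holomorphically from $q'$ to $g(y)$, then they continue from $q$ to $y$, as long as $g$ remains a local biholomorphism between points of $\Omega$.
\end{quote}

\subsection{Three Compact Sets}
Choose weights $\mathrm w(z^\alpha\partial_j)=b_1^{\alpha_1}\cdots b_n^{\alpha_n}b_{n+1}^j$ with $0<b_1\ll\dots\ll b_{n+1}\ll1$, so that
\begin{equation}\label{eq:weights}
\sum_{m>m_i,\ \deg m=e_i}\|c_{i,m}\|_\Omega\,\mathrm w(m)\le\tfrac14\mathrm w(m_i)\qquad(1\le i\le r).
\end{equation}
For a return $g$, let $D^\perp g=\partial_z(z\circ g)|_{z=0}$. We measure it in the operator norm of $|z|=\max_l|z_l|/b_l$.

\begin{lemma}\label{lem:three}
For all large $j$ there are compact sets $K^j,K^j_-,K^j_+\subset\Omega$ and numbers $0<\eta<1$ and $\ell_\pm>0$, depending on $j$, with the following properties.
\begin{enumerate}
\item[(1)] In one complexified real coordinate system, each set is a finite disjoint union of products of balls, centred at points of $\Lambda$. The sets $K^j$ are centred at $p$ and decrease to a ball in the complexified $W^u_\loc(p)$.
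\item[(2)] On each component of $K^j_\pm$, some return $g$ from the centre continues as a local biholomorphism, maps the component into the interior of $K^j$, and satisfies $2n\|D^\perp g\|\le\ell_\pm$.
\item[(3)] $\kappa:=\ell_-^{1-\eta}\ell_+^\eta<1$.
\item[(4)] Every $w$ holomorphic near $K^j_-\cup K^j_+$ continues to a neighbourhood of $K^{j-1}$, and
\[\|w\|_{K^{j-1}}\le2\,\|w\|_{K^j_-}^{1-\eta}\,\|w\|_{K^j_+}^\eta.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take coordinates $(u,v)$ on $Y$ at $p$ with $W^u_\loc(p)=\{v=0\}$ and $W^s_\loc(p)\cap Y=\{u=0\}$. Since $W^u_\loc(p)\subset Y$, the eigenvalues of $D^\perp f(p)$ lie in the open unit disc. Replace $f$ by a power. Then, for some $L\ge4$ and on some complex neighbourhood $\{|u|,|v|\le3\rho\}\subset\Omega$,
\begin{align*}
|u\circ f^{-1}|&\le|u|/4,& |v\circ f^{-1}|&\le L|v|,& \|D^\perp f^{-1}\|&\le L,\\
|u\circ f|&\le L|u|,& |v\circ f|&\le|v|/4,& \|D^\perp f\|&\le1/4.
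\end{align*}
Choose $A$ with $2^A>8nL$. Since $O$ is generating, Lemma~\ref{lem:schwarz} applies to the points $a$ with $|a|<\rho$ and $(a,0)\in\cH(O)$. Let $S$ be the finite set it gives for $W=2A\log L$.

For each $a\in S$, take a return $h_a$ from $(a,0)$ to a point of $\{u=0,\ |v|<\rho\}$. By transversality, $\{u\circ h_a=0\}$ is a graph $u=\psi_a(v)$ with $\psi_a(0)=a$. Choose real polynomials $\pi_a$ with $\pi_a(a')=\delta_{aa'}$ on $S$. Define coordinates $(\tilde u,v)$ by
\[
u=\tilde u+\sum_{a\in S}\pi_a(\tilde u)\,(\psi_a(v)-a).
\]
For small $\sigma>0$ these are valid near $\{|\tilde u|\le2\rho,\ |v|\le\sigma\}$, and $|u-\tilde u|\le\rho/4$ there. The graphs become $\{\tilde u=a\}$. So, for $|\tilde u-a|,|v|\le\sigma$, we may assume
\[
|u\circ h_a|\le C_1|\tilde u-a|,\qquad |v\circ h_a|\le\rho,\qquad\|D^\perp h_a\|\le C_1.
\]
Put $\eta=A/j$, $\ell_-=2nL$, $\ell_+=2nC_14^{-j}$, and
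\begin{align*}
K^j&=\{|\tilde u|\le\rho,\ |v|\le2^{-j}\},\\
K^j_-&=\{|\tilde u|\le2\rho,\ |v|\le2^{-j}/(2L)\},\\
K^j_+&=\{\operatorname{dist}(\tilde u,S)\le L^{-2j},\ |v|\le\sigma\}.
\end{align*}
Property (1) is clear. For (2), use $f^{-1}$ on $K^j_-$; its image satisfies $|\tilde u|\le13\rho/16$ and $|v|\le2^{-j-1}$. Use $f^j\circ h_a$ on the component of $K^j_+$ at $a$; its image satisfies $|u|\le C_1L^{-j}$ and $|v|\le4^{-j}\rho$. For (3), note that $\kappa\to2nL\,4^{-A}<1$ as $j\to\infty$.

For (4), expand $w=\sum_lw_l(\tilde u,v)$ into homogeneous polynomials in $v$. Cauchy's inequalities on $K^j_\pm$ and Lemma~\ref{lem:schwarz} with $\epsilon=L^{-2j}$ give, for $|\tilde u|\le3\rho/2$,
\[
|w_l(\tilde u,v)|\le\|w\|_{K^j_-}^{1-\eta}\|w\|_{K^j_+}^\eta\,(|v|/r_j)^l,\qquad r_j=\big(2^{-j}/(2L)\big)^{1-\eta}\sigma^\eta.
\]
Since $2^jr_j\to2^A/(2L)>4$, we have $|v|/r_j\le1/2$ on $K^{j-1}$ for large $j$. Summing over $l$ proves (4).
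\end{proof}

Fix $j_0$ such that the lemma holds for all $j\ge j_0$. Write $K$, $K_\pm$, $\eta$, $\ell_\pm$ and $\kappa$ for the objects with $j=j_0$.

\subsection{Convergence}
\begin{lemma}\label{lem:poles}
Every coefficient $c_{i,m}$ continues holomorphically to a neighbourhood of $K\cup K_-\cup K_+$.
\end{lemma}
\begin{proof}
Fix $N$. Suppose that some coefficient up to order $N$ is not analytic at $p$. Let $w$ be a reduced equation at $p$ for the union of the complex polar hypersurfaces of these coefficients. Then $w(p)=0$. By (T) for $f^{\pm1}$, we have $w\circ f=\varepsilon w$ with $\varepsilon$ a unit.

If $w$ is not identically zero on $W^u_\loc(p)$, its lowest homogeneous part there shows that $\varepsilon(p)$ is a non-empty product of unstable multipliers. Thus $|\varepsilon(p)|>1$. If $w$ is not identically zero on $W^s_\loc(p)\cap Y$, the same argument gives $|\varepsilon(p)|<1$. So $w$ vanishes on one of these two manifolds. Every homoclinic orbit meets both arbitrarily near $p$. By (T), every point of $\cH(O)\cap\Sigma$ near $p$ is therefore a zero of $w$. Hence $w$ vanishes on $\Lambda$, contrary to Lemma~\ref{lem:dense}.

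The coefficients up to order $N$ are thus analytic at $p$. By (T) for a high power of $f^{-1}$, they continue to a neighbourhood of $\bigcap_jK^j$, and hence of some $K^j$. By (T) and Lemma~\ref{lem:three}(2), they continue to each component of $K^j_\pm$. On the real points of each component, these continuations equal the original meromorphic functions. So they agree on the overlaps, which are convex and have real centres. Lemma~\ref{lem:three}(4) continues them to $K^{j-1}$. Descending induction on $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:conv}
The formal fields $G_i$ converge near $p$.
\end{lemma}
\begin{proof}
For a compact set $Z$ and $\tau>0$, put
\[
\Big\|\sum c_mm\Big\|_{Z,\tau}=\sum\|c_m\|_Z\,\mathrm w(m)\,\tau^{\deg m}.
\]
The same formula, with $\mathrm w(z^\alpha)=b_1^{\alpha_1}\cdots b_n^{\alpha_n}$, defines a submultiplicative norm on functions. By Lemma~\ref{lem:poles} the quantities
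\[
x_\nu=\sum_i\|G_{i,\nu}\|_{K,1},\qquad E_N(\tau)=\tau+\sum_{\nu=1}^Nx_\nu\tau^\nu
\]
are finite. Below, $\tau$ is small, and constants do not depend on $N$, $\nu$ or $\tau$.

Let $Z$ be a component of $K_\pm$, let $g$ be its return, and let $\ell=\ell_\pm$. By Lemma~\ref{lem:three}(2), the part of $z_l\circ g$ that is linear in $z$ has $\|\cdot\|_{Z,\tau/\ell}$-norm at most $b_l\tau/2$. Hence $\|z_l\circ g\|_{Z,\tau/\ell}\le b_l\tau$. The functions $y\circ g(y,z)-y\circ g(y,0)$ have norm $O(\tau)$, and $g(Z)$ lies in the interior of $K$. Cauchy's inequalities then give $\|c\circ g\|_{Z,\tau/\ell}\le2\|c\|_K$ for every $c(y)$ holomorphic near $K$. Finally, the entries of $(Dg)^{-1}$ have bounded norm. Together these bounds give
\[
\|g^*\xi\|_{Z,\tau/\ell}\le C\|\xi\|_{K,\tau}.
\]
Now write
\[
\widetilde G_i-G_{i,0}=\Big(\sum_lB_{il}\,g^*G_{l,0}-G_{i,0}\Big)+\sum_lB_{il}\,g^*(G_l-G_{l,0}).
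\]
The first term is a fixed convergent field that vanishes to order $e_i+1$ in $z$. Up to degree $e_i+N$, the second involves only the $G_{l,\nu}$ with $\nu\le N$. So the truncation of $\widetilde G_i-G_{i,0}$ at degree $e_i+N$ has norm at most $C\tau^{e_i}E_N(\tau)$.

Replacing every $\widetilde G_l$ by its truncation at degree $e_l+N$ does not change \eqref{eq:transport} up to degree $e_i+N$. After this replacement, \eqref{eq:weights} gives $\|\mathsf T\|\le\frac14+CE_N(\tau)$. There is thus a $\delta>0$ such that $E_N(\tau)\le\delta$ implies $\|\mathsf T\|\le\frac12$. In that case
\[
\|G_{i,\nu}\|_{K_\pm,1}\,\tau^\nu\le C\ell_\pm^\nu E_N(\tau)\qquad(1\le\nu\le N).
\]
Apply Lemma~\ref{lem:three}(4) to each coefficient and use H\"older's inequality. We obtain
\[
x_\nu\tau^\nu\le C_2\kappa^\nu E_N(\tau)\qquad(1\le\nu\le N).
\]
Since $\kappa<1$, we can choose $N_0$ with $C_2\sum_{\nu>N_0}\kappa^\nu\le\frac12$. For $N\ge N_0$ we have proved
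\[
E_N(\tau)\le\delta\quad\Longrightarrow\quad E_N(\tau)\le2E_{N_0}(\tau).
\]
Choose $\tau_0>0$ with $2E_{N_0}(\tau_0)<\delta$. The continuous function $E_N$ vanishes at $0$ and cannot take the value $\delta$ on $[0,\tau_0]$. Hence $E_N(\tau_0)<\delta$ for all $N$, which proves convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
The fields \eqref{eq:xi} are analytic near $p$, which we take as the origin. Let $J\in\cJ$. Since $M_{N,p}\subset M^{\{I,J\}}_{N,p}$, we have $\xi_jJ_p\subset J_p\cA_p+I^N\cA_p$ for every $N$. By Krull's theorem, $\xi_j$ preserves $J_p\cA_p$. It therefore preserves $\widetilde J=J_p\cA_p\cap\cO_p$.

Use the coordinates given by the parametrization
\[(y,z)\mapsto\exp(y_1\xi_1)\circ\dots\circ\exp(y_k\xi_k)(0,z)\]
on a small box $U$. They do not depend on $J$. In them $Y=\{z=0\}$, the field $\xi_j$ is tangent to $\{y_i=0\}$ for $i\ne j$, and $\xi_j=\partial_{y_j}$ on $\{y_1=\dots=y_{j-1}=0\}$. Applying Lemma~\ref{lem:stable} $k$ times gives $\widetilde J=J^0\cO_p$ for a non-zero ideal $J^0\subset\R\{z\}$. Translation in $y$ shows that $J^0\cA_q\cap\cO_q=J^0\cO_q$ for all $q\in Y\cap U$.

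It remains to show that $J_q\cA_q=J^0\cA_q$. Two coherent ideals $J',J''$ generate the same ideal of $\cA_q$ exactly when the support of $(J'+J'')/(J'\cap J'')$ does not contain the germ of $Y$ at $q$. By the identity theorem, this condition is open and closed on $Y$. For $J$ and $J^0\cO$ it holds at $p$, and hence on $Y\cap U$.
\end{proof}

\section{Main Results}\label{app:main}
\subsection{Groups Containing a Contraction}
A \emph{contraction} is a germ of analytic diffeomorphism of $(\R^n,0)$ whose eigenvalues lie in the open unit disc.

\begin{lemma}\label{lem:group}
Let $\Gamma$ be a group of germs of analytic diffeomorphisms of $(\R^n,0)$. Suppose that $\Gamma$ contains a contraction $f_0$ and fixes no non-constant meromorphic germ. Then there is a countable set of non-zero analytic germs that meets every non-zero $\Gamma$-invariant ideal.
\end{lemma}
\begin{proof}
We work over $\C$; taking real and imaginary parts recovers the real statement. For $\lambda\ne0$, let $E_\lambda=\{\varphi\in\C\{z\}:\varphi\circ f_0=\lambda\varphi\}$. If $\varphi\in E_\lambda$ vanishes to order exactly $N$, then $\lambda$ is a product of $N$ eigenvalues of $Df_0(0)$. Hence only countably many $E_\lambda$ are non-zero. Moreover $N$ is bounded in terms of $\lambda$, so each $E_\lambda$ is finite-dimensional.

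Every non-zero invariant ideal $J$ contains a non-zero element of some $E_\lambda$. To see this, take a small ball, in an adapted norm, that $f_0$ maps compactly into itself and on which some non-zero element of $J$ is bounded. The bounded holomorphic functions on this ball with germ in $J$ form a Banach space, by Krull's theorem. Composition with $f_0$ is a compact operator on it. This operator is invertible on the image of the space in the $N$-jets, which is a non-zero finite-dimensional quotient for large $N$. So its spectral radius is positive, and it has a non-zero eigenvalue.

Let $\varphi_1,\dots,\varphi_m$ be a basis of $E_\lambda$. If $J\cap E_\lambda\ne0$, a column operation shows that every determinant $\det(\varphi_i\circ g_j)$ with $g_1,\dots,g_m\in\Gamma$ lies in $J$. It remains to find one non-zero determinant for each $\lambda$.

If there is none, there are meromorphic germs $R_i$, not all zero, with $\sum_iR_i\,(\varphi_i\circ g)=0$ for all $g\in\Gamma$. Take such a relation with the fewest terms, and with one $R_i$ equal to $1$. Composing with an element of $\Gamma$ gives another such relation, and the difference is shorter. So every $R_i$ is $\Gamma$-invariant, and hence constant. This contradicts the independence of the $\varphi_i$.
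\end{proof}

\subsection{The Non-Uniform Case}
\begin{lemma}\label{lem:glue}
Let $\Lambda$ be a thick homoclinic class, $p\in\Lambda$, and $R^*$ a non-constant meromorphic function on a ball $B(p,2r)\subset X$. Suppose that $R^*\circ\phi^t=R^*$ near $q$ whenever $q$ and $\phi^t(q)$ lie in $\Lambda\cap B(p,2r)$. For $q\in\Lambda$, put $T(q)=\inf\{|t|:\phi^t(q)\in B(p,r)\}$. Then, for some $C$, the set
\[
V^*=\bigcup_{T(q)<\infty}B(q,r_q),\qquad r_q=e^{-C(1+T(q))},
\]
is a $\Lambda$-domain that carries a non-constant meromorphic first integral.
\end{lemma}
\begin{proof}
By hypothesis, the flow transports $R^*$ to a well-defined germ at each point of $\{T<\infty\}$. By Gr\"onwall's inequality, for large $C$ some $\phi^t$ maps $B(q,3r_q)$ into $B(p,2r)$. The first integral $R^*\circ\phi^t$ then represents the transported germs at all points of $\{T<\infty\}$ in $B(q,3r_q)$. If $B(q',r_{q'})$ meets $B(q,r_q)$ and $r_{q'}\le r_q$, then it lies in $B(q,3r_q)$. So these functions glue.

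The set $\{T<\infty\}$ is relatively open and invariant. It contains a generating orbit $O$, and therefore the connected dense set $\cH(O)$. Hence $V^*$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a $\Lambda$-domain $V$ and use the notation of Appendix~\ref{app:ideals}. Suppose that $\gamma(x)\subset V$ approaches $\Lambda$ and that a non-zero $h\in C^\omega(V)$ vanishes on it. The functions $\cL^jh$, $j\ge0$, vanish on $\gamma(x)$ and on $\Lambda\cap V$. They extend to a common complex neighbourhood, so they generate a coherent ideal. By Lemma~\ref{lem:stable} in flow boxes, this ideal is invariant under the flow, and its restriction $J^h$ to $\Sigma$ has non-zero stalks. By Lemma~\ref{lem:dense}, $J^h$ vanishes on $Y$. If $n=0$ this is impossible, so every approaching trajectory discovers $F$ on $V$. Otherwise $J^h\in\cJ$.

Apply Proposition~\ref{prop:product}. Let $\Gamma$ be the group of all germs of analytic diffeomorphisms of $(\R^n,0)$ that preserve $J^0$ for every $J\in\cJ$. Let $g$ be a return between points $q,q'\in U$. The ideals $g^*(J^0\cO)$ and $J^0\cO$ agree at $q$. By the last paragraph of Appendix~\ref{app:ideals}, they generate the same ideal of $\cA_y$ for all $y$ in a neighbourhood of $q$ in $Y$ that does not depend on $J$. Each is the intersection of that ideal with $\cO_y$, so they agree at $y$. Restricting to the fibre over $y$ gives
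\begin{equation}\label{eq:holonomy}
\big(z\mapsto z\circ g(y,z)\big)\in\Gamma\qquad\text{for all $y$ near $q$.}
\end{equation}
For $g=f$ and $y=p$ this germ is a contraction, because $W^u_\loc(p)\subset Y$.

Suppose first that $\Gamma$ fixes a non-constant meromorphic germ $R(z)$. By \eqref{eq:holonomy}, it is invariant under all returns in $U$. Extend it along flow lines to a ball about $p$. Lemma~\ref{lem:glue} then gives (b).

Suppose instead that it fixes none. Take the countable set of germs $\Delta(z)$ from Lemma~\ref{lem:group}, and represent each on a box about $p$ in $U$. The union of the orbits through their zero sets is thin. For $x$ and $h$ as above, some $\Delta$ lies in $(J^h)^0$. So $s\Delta\in J^h$ near $p$ for some $s\notin I_p$. By Lemma~\ref{lem:dense}, there is $q\in\Lambda\cap\Sigma$ arbitrarily near $p$ with $s(q)\ne0$. The trajectory $\gamma(x)$ crosses $\Sigma$ arbitrarily near $q$. At such a crossing $J^h$ vanishes and $s$ does not, so $\Delta=0$. Thus $x$ lies in the thin set. If (b) fails, this argument applies to every $V$, and (a) holds.

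Finally, let $\Lambda$ support a hyperbolic SRB measure $\mu$, and assume (b). Lemma~\ref{lem:glue} applies to the first integral near any point of the invariant open subset of $\Lambda$ contained in its domain. For $\mu$-almost every $q$, Birkhoff's theorem gives $\omega(q)=\Lambda$ and $T(\phi^tq)=o(t)$. A trajectory in the strong stable manifold of $q$ converges exponentially to that of $q$, so it eventually stays in $V^*$. By (H3), the trajectories in $V^*$ that approach $\Lambda$ therefore fill a set that is not null. By Lemma~\ref{lem:easy}, none of them discovers $F$ on $V^*$. So (a) fails.
\end{proof}

\subsection{The Uniform Case}
\begin{lemma}\label{lem:extend}
If a hyperbolic attractor $\Lambda$, other than an equilibrium, satisfies (b), then $F$ has a non-constant meromorphic first integral on the whole basin.
\end{lemma}
\begin{proof}
Let $R$ be the first integral, defined near a relatively open invariant set $\Lambda^\circ\neq\emptyset$. Fix a periodic orbit $O\subset\Lambda^\circ$, so that $W^u(O)\subset\Lambda^\circ$. We claim that each $q\in\Lambda$ has a neighbourhood carrying a meromorphic function with the same germs as $R$ at the points of $W^u(O)$.

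The claim implies the lemma. By compactness the neighbourhoods may be taken to be balls of a common radius $3r$. Since $W^u(O)$ is dense in $\Lambda$, the functions glue on the balls of radius $r$. This gives a first integral near $\Lambda$. Restrict it to a trapping region and extend it to $\cB$ by the flow.

The claim is trivial if $\Lambda=O$. Otherwise, take coordinates $(u,s)$ on $\R^d$ at $q$ in which the local strong unstable manifold of $q$ is $\{s=0\}$. By (H1), the local strong unstable manifolds of nearby points are graphs of uniformly bounded holomorphic maps on a complex ball $|u|<2\rho$.

A fixed compact part of $W^u(O)$ meets every local strong stable manifold of $\Lambda$. Take such an intersection on the manifold of $\phi^{-j}(q)$, and let $q_j$ be its image under $\phi^j$. Then $q_j\to q$ exponentially. The unstable graph $s=\psi_j(u)$ through $q_j$ satisfies $|\psi_j(u)|\le Ce^{-cj}$ for real $|u|\le\rho$, with $c>0$. By Montel's theorem, $\psi_j\to0$ locally uniformly on the complex ball.

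For a fixed $T_0$, the map $\phi^{-j-T_0}$ sends this complex graph well inside a complex neighbourhood of $O$ on which $R$ is meromorphic. By Gr\"onwall's inequality, $R_j=R\circ\phi^{-j-T_0}$ is meromorphic on the tube $|s-\psi_j(u)|<e^{-Cj}$. At the real points of the graph it has the same germs as $R$.

Let $r_j(u)$ be the supremum of the $r\le1$ such that $R_j$ continues from $(u,\psi_j(u))$ to a neighbourhood of $\{u\}\times\{|s-\psi_j(u)|\le r\}$. By (A2), the functions $\chi_j=-j^{-1}\log r_j$ are plurisubharmonic, and $0\le\chi_j\le C$. Let $\chi$ be the upper semicontinuous regularization of $\limsup\chi_j$. It is plurisubharmonic.

Let $E$ be the set of real $u$ with $(u,0)\in\Lambda^\circ$. By (H1) it has full measure in the real ball. For $u_0\in E$, the function $R$ is meromorphic on a complex neighbourhood of $(u_0,0)$. So $r_j$ is bounded below near $u_0$ for large $j$, and $\chi(u_0)=0$. It follows that $\chi=0$ at every real point $u$. Indeed, almost every real line through $u$ meets $E$ in full measure. On its complexification, the Poisson inequality on the two half-discs and the sub-mean inequality give $\chi(u)\le0$.

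By Hartogs' lemma, $\chi_j\to0$ uniformly for real $|u|\le\rho$. Fix $u_0\in E$ with $|u_0|<\rho$. For large $j$ we have $r_j(u)\geq e^{-cj/2}>2|\psi_j(u)|$ on this real ball. So $R_j$ continues to a neighbourhood of $\{(u,0):u\text{ real},\ |u|\le\rho\}$, and it equals $R$ near $(u_0,0)$.

If $q'\in W^u(O)$ is close enough to $q$, its real unstable graph over $|u|\le\rho$ lies in the domains of both functions and passes near $(u_0,0)$. Continuation along this graph shows that $R_j$ and $R$ have the same germ at $q'$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Clearly (ii) implies (i), and (i) implies (iii) by Lemma~\ref{lem:easy}. Assume (iii).

If $\Lambda$ is not an equilibrium, it is a thick homoclinic class by (H1) and Lemma~\ref{lem:thick}. Lemma~\ref{lem:extend} excludes (b), so (a) holds, and we take $V=\cB$. Almost every trajectory in $\cB$ approaches $\Lambda$, which gives (ii).

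If $\Lambda$ is an equilibrium, let $\Gamma$ be the group of germs of the $\phi^t$ at it. A $\Gamma$-invariant meromorphic germ extends to $\cB$ by the flow, so it is constant. Thus Lemma~\ref{lem:group} applies. If $h\ne0$ vanishes on $\gamma(x)$, the germs $\cL^jh$ generate a non-zero $\Gamma$-invariant ideal. This ideal contains one of countably many germs $\Delta$, which then vanishes on a tail of $\gamma(x)$. So $x$ lies in the thin set $\bigcup_{\Delta,\,j\in\mathbb N}\phi^{-j}\{\Delta=0\}$.
\end{proof}

\section{On Conservation Laws}\label{app:cons}
\begin{lemma}\label{lem:res}
Suppose that a group $\Gamma$ of germs of analytic diffeomorphisms of $(\R^n,0)$ fixes a non-constant meromorphic germ. Then there is a two-dimensional space of polynomials on which every $Dg(0)$, $g\in\Gamma$, acts as a scalar. If $\Gamma$ contains a contraction, then its eigenvalues are multiplicatively dependent and $n\ge2$.
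\end{lemma}
\begin{proof}
Write the germ as $R=P/Q$. The quotient of the lowest homogeneous parts of $P$ and $Q$ is invariant under every $Dg(0)$. If it is a constant $c$, replace $R$ by $R-c$, for which this quotient has positive degree. We obtain a non-constant invariant rational function $P_0/Q_0$ in lowest terms. Each $Dg(0)$ multiplies $P_0$ and $Q_0$ by the same scalar.

The eigenvalues of $Dg(0)$ on polynomials are the monomials $\lambda^\alpha$ in its eigenvalues. Two of them must therefore coincide. For a contraction with $n=1$ this is impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(1) Suppose that $R$ is a non-constant meromorphic first integral on $\cB$. If $\Lambda$ is an equilibrium, Lemma~\ref{lem:res} gives $d\ge2$, so neither hypothesis holds. Otherwise, let $O\subset\Lambda$ be any periodic orbit. Since $W^s(O)$ is connected and dense in $\cB$, the restriction of $R$ to it is a well-defined non-constant meromorphic first integral. It gives a non-constant germ on $W^s_\loc(p)$ fixed by the Poincar\'e map. By Lemma~\ref{lem:res}, the stable multipliers of $O$ are multiplicatively dependent.

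Moreover, neither $R$ nor $1/R$ is analytic at a point of $O$, since it would then be constant on $W^s(O)$. Periodic orbits are dense in $\Lambda$, so $\Lambda$ lies in the indeterminacy set of $R$. This set has dimension at most $d-2$.

(2) Suppose that (a) fails for some $V$. The proof of Theorem~\ref{thm:main} shows that $n\ge1$ and that $\Gamma$ fixes a non-constant meromorphic germ. By Lemma~\ref{lem:res}, $n\ge2$. Near $p$, the set $\Lambda$ thus lies in a manifold of dimension $k+1\le d-2$.

Transport $TY\oplus\R F$ along the orbits of $\Lambda$. By Lemma~\ref{lem:dense} this defines, $\mu$-almost everywhere, an invariant subbundle of codimension $n$. It contains the flow direction and, by (H3), the unstable space. So the exponents $\chi_1,\dots,\chi_n$ of the quotient cocycle are among the negative exponents of $\mu$.

Suppose that they are rationally independent. The induced cocycle on polynomials of bounded degree has exponents $-\sum\alpha_i\chi_i$, which are then all simple. By Oseledets' theorem, at a typical point every two-dimensional space of polynomials contains two vectors with different growth rates. But a typical orbit returns infinitely often to a compact part of $U$. By \eqref{eq:holonomy} and Lemma~\ref{lem:res}, all these returns act as scalars on one fixed two-dimensional space. This is a contradiction.
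\end{proof}

\end{document}
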